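# The Exact Price of Bounded Concavity in Sparse PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu, Wang and Liu estimate an $s$-sparse principal subspace by adding a folded concave penalty to the semidefinite relaxation of sparse PCA. In the worst case their error bound is $s\sqrt{\log p/n}$, which is $\sqrt s$ times the minimax rate. We determine how far any estimator in their family can improve on it. In the range of concavity they analyze, no improvement is possible: one covariance matrix forces error of order $s\sqrt{\log p/n}$ on every stationary point, for all penalties and tuning parameters at once. For larger concavity $\zeta$, we find the optimal worst-case risk of the global solution up to constant factors. It contains a cube-root term $(s^2\log^2p/(n^2\zeta))^{1/3}$, and for growing $s$ it reaches the minimax rate exactly when $\zeta\gtrsim n/(s\log p)$. Data-driven tuning removes this term for one principal component, but cannot remove it for two or more. The lower bounds use no computational hardness assumption, and the MCP penalty attains the upper bounds.

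## 1 Introduction

Sparse PCA estimates the projection $\Pi^*$ onto the $k$ leading eigenvectors of a $p\times p$ covariance matrix from $n$ samples, when $\Pi^*$ has at most $s$ nonzero rows. Put $\epsilon=\sqrt{\log p/n}$. For fixed $k$ and a fixed eigengap, the minimax squared error is of order $s\epsilon^2$ [3, 15]. The $\ell_1$-penalized semidefinite relaxation has the weaker guarantee $s^2\epsilon^2$ [16]. Gu, Wang and Liu [9] replace the $\ell_1$ norm by a folded concave penalty, such as SCAD [8] or MCP [19], plus a ridge term. Their bounds are sharper when the nonzero entries of $\Pi^*$ are large, but remain $s^2\epsilon^2$ in the worst case.

Earlier lower bounds do not say whether these estimators really lose the factor $s$ when they are consistent. The unconditional results of [10, 12] concern $s\gtrsim\sqrt n$. The planted clique reductions [2, 17] apply where efficient methods fail altogether. With more samples, efficient two-stage methods attain the minimax rate under suitable assumptions [17, 18]. A convex but nonseparable matrix penalty also attains it for $k=1$ [13]. The nearest result in spirit is that of Zhang, Wainwright and Jordan [20], who show that every separable penalty in sparse regression has *some* bad local optimum on a suitable design.

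In this paper, we compute the best risk available in the family of [9] as a function of the permitted concavity $\zeta\ge1$. Define

$$
\Phi(\zeta)=s\epsilon^2+\frac{s^2\epsilon^2}{\zeta},\qquad 
\Psi(\zeta)=\Phi(\zeta)+\min\Big\{s^2\epsilon^2,\ \Big(\frac{s^2\epsilon^4}{\zeta}\Big)^{1/3}\Big\}.
$$

With a penalty fixed in advance, the optimal worst-case risk of the global solution is of order $\Psi(\zeta)$. With a penalty chosen from the data, it is of order $\Phi(\zeta)$ if $k=1$ and $\Psi(\zeta)$ if $k\ge2$. Both estimators analyzed in [9] fall under $\zeta=1$, and there our lower bound holds for *every* stationary point. To our knowledge this is new even for the $\ell_1$ penalty.

Section 2 defines the estimators and Section 3 states the results. Section 4 gives the optimal tuning, Section 5 gives the least favorable examples, and Section 6 concludes. The proofs are in the appendices.

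**Notation.** We write $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_{1,1}$ for the Frobenius, spectral, nuclear and entrywise $\ell_1$ norms. Submatrices such as $B_{ST}$ are padded with zeros when needed. Positive constants $c,C$ depend only on the parameters $k,\eta$ below, and unnumbered ones may change between lines. We assume $n\ge n_0(k,\eta)$. All $o(1)$ terms are uniform in the other parameters.

## 2 The Estimators under Study

### 2.1 Problem Definition

Fix $k\ge1$ and $\eta\in(0,1/2)$, and assume

$$
2k\le s\le n^{1/2-\eta},\qquad n^{1+\eta}\le p\le n^{1/\eta}.
$$

Then $s\epsilon=o(n^{-3\eta/4})$, so the bounds of [9, 16] tend to zero. Let $\mathcal M$ be the set of covariance matrices with $\lambda_1(\Sigma)\le2$ and $\lambda_k(\Sigma)-\lambda_{k+1}(\Sigma)\ge1$, whose principal projection $\Pi^*=\sum_{l\le k}u_lu_l^\top$ has row support $S$ with $|S|\le s$. We observe $n$ independent $N(0,\Sigma)$ vectors with sample second moment matrix $\widehat\Sigma$.

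The estimators take values in the Fantope $\mathcal F^k=\{0\preceq\Pi\preceq I,\ \operatorname{tr}\Pi=k\}$. Besides the Frobenius error we use the loss

$$
D(\Pi)=k-\langle\Pi,\Pi^*\rangle .
$$

For $\Pi\in\mathcal F^k$ it satisfies

$$
\tfrac12\|\Pi-\Pi^*\|_F^2\le D\le\sqrt k\,\|\Pi-\Pi^*\|_F,\qquad 
\operatorname{tr}\Pi_{S^cS^c}\le D\le\langle\Sigma,\Pi^*-\Pi\rangle\le2D. \tag{1}
$$

The last two inequalities follow by expanding in the eigenbasis of $\Sigma$, as in the curvature lemma of [16]. The first is an equality for projections. So $D$ extends the usual squared subspace distance to the Fantope, and is equivalent to the lost predictive covariance of [11].

### 2.2 Penalties with Bounded Concavity

The family of [9] is

$$
\widehat\Pi\in\operatorname*{argmax}_{\Pi\in\mathcal F^k}F(\Pi),\qquad 
F(\Pi)=\langle\widehat\Sigma,\Pi\rangle-\sum_{i,j}\rho(\Pi_{ij}),\qquad 
\rho(x)=p_\lambda(x)+\frac\tau2x^2 .
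$$

Here $\tau\ge0$, and $p_\lambda$ is even with $p_\lambda(0)=0$. On $[0,\infty)$ it is nondecreasing and concave, with a $\zeta_-$-Lipschitz derivative and initial slope $\lambda\ge0$. For even penalties these are conditions (b)–(d) of [9].

For $\zeta\ge1$, let $\mathfrak P(\zeta)$ be the set of all such $\rho$ with $\zeta_-\le\tau+\zeta$. The class $\mathfrak P(1)$ contains the $\ell_1$ penalty and the convex estimator of [9], which has $\tau>\zeta_-$. It also contains their nonconvex estimator under the condition $\zeta_-\le1/4$ that their Theorem 3 imposes at unit eigengap.

The function $p_\lambda$ is subadditive and $\lambda$-Lipschitz. For $\rho\in\mathfrak P(\zeta)$ and $x>0$,

$$
\rho'(x)\ge(\lambda-\zeta x)_+,\qquad \rho(x)\ge\tfrac12\min\{\lambda x,\lambda^2/\zeta\}. \tag{2}
$$

We call $\widehat\Pi\in\mathcal F^k$ *stationary* if $\langle\widehat\Sigma-G,\Pi-\widehat\Pi\rangle\le0$ for all $\Pi\in\mathcal F^k$. Here $G$ is some symmetric matrix with $G_{ij}=\rho'(\widehat\Pi_{ij})$ when $\widehat\Pi_{ij}\ne0$, and $|G_{ij}|\le\lambda$ otherwise. Every local optimum is stationary.

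Finally, define

$$
\mathcal R_{\rm fix}(\zeta)=\inf_{\rho\in\mathfrak P(\zeta)}\ \sup_{\Sigma\in\mathcal M}\ \mathbb E\,D(\widehat\Pi).
$$

The penalty may depend on $n,p,s,k$. Define $\mathcal R_{\rm data}(\zeta)$ in the same way, but let $\rho\in\mathfrak P(\zeta)$ also depend on the sample and on an independent validation sample of size $n$. Our results hold for any measurable rule that breaks ties among global optima.

## 3 Statistical Limits of the Estimators

### 3.1 Lower Bound for Convex and Nonconvex Sparse PCA

**Theorem 1.** *Let $\zeta\ge1$. For each statement below there is a $\Sigma\in\mathcal M$ under which, with probability $1-o(1)$, it holds simultaneously for all $\rho\in\mathfrak P(\zeta)$.*

*(i) Every global optimum satisfies $\|\widehat\Pi-\Pi^*\|_F\ge c\,s\epsilon/\sqrt\zeta$.*

*(ii) Every stationary point satisfies $\|\widehat\Pi-\Pi^*\|_F\ge c\,s\epsilon/\zeta$.*

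Taking $\zeta=1$ shows that the worst-case rates in [16] and in Theorem 3 of [9] are sharp, including the logarithm. This remains true if the penalty and the stationary point are selected with knowledge of $\Pi^*$.

### 3.2 Exact Rate as a Function of the Concavity

**Theorem 2.** *Uniformly over $\zeta\ge1$,*

$$
\mathcal R_{\rm fix}(\zeta)\asymp\Psi(\zeta),\qquad 
\mathcal R_{\rm data}(\zeta)\asymp\begin{cases}\Phi(\zeta),&k=1,\\ \Psi(\zeta),&k\ge2.\end{cases}
$$

*The upper bounds are attained by MCP with $\tau=0$, tuned as in Section 4.*

The rate $\Psi$ has the following phases. The first occurs when $s^2\epsilon\le1$ and the second when $s^2\epsilon\ge1$.

| Concavity | Order of $\Psi(\zeta)$ |
|---|---|
| $1\le\zeta\le(s^2\epsilon)^{-2}$ | $s^2\epsilon^2$ |
| $1\le\zeta\le s^2\epsilon$ | $s^2\epsilon^2/\zeta$ |
| $\max\{s^2\epsilon,(s^2\epsilon)^{-2}\}\le\zeta\le n/(s\log p)$ | $(s^2\epsilon^4/\zeta)^{1/3}$ |
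| $\zeta\ge n/(s\log p)$ | $s\epsilon^2$ |

The family therefore contains a minimax optimal estimator that needs no condition on the magnitudes of the entries of $\Pi^*$. For $s\to\infty$ this requires $\zeta\gtrsim n/(s\log p)$. The one exception is $k=1$ with data-driven tuning, where the threshold is $\zeta\asymp s$.

By (1) and Theorem 1, the upper bounds and the lower bound $\Phi$ also hold for the squared Frobenius error. For the cube-root term in that loss, we prove a slightly weaker statement.

**Theorem 3.** *For every fixed $\rho\in\mathfrak P(\zeta)$, global optima satisfy*

$$
\sup_{\Sigma\in\mathcal M}\mathbb E\|\widehat\Pi-\Pi^*\|_F^2\ \ge\ c\,\Phi(\zeta)+c\min\Big\{\frac{s^2}n,\Big(\frac{s^2}{n^2\zeta}\Big)^{1/3}\Big\}\ \ge\ \frac{c\,\Psi(\zeta)}{\log p}.
$$

## 4 Tuning Algorithm

Write MCP as $p_{\lambda,\mu}(x)=\int_0^{|x|}(\lambda-\lambda^2y/\mu)_+\,dy$. Its concavity is $1/b=\lambda^2/\mu$, and

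$$
\tfrac12\min\{\lambda|x|,\mu\}\le p_{\lambda,\mu}(x)\le\min\{\lambda|x|,\mu/2\}. \tag{3}
$$

The constants $C_0,C_1\ge1$ below come from Lemmas 1 and 7.

**Fixed tuning.** If $s^2\epsilon^2\le(s^2\epsilon^4/\zeta)^{1/3}$, take $\lambda=C_0\epsilon$ and $\mu=2\lambda^2$. Otherwise take

$$
\mu=C_1^2\,\Psi(\zeta)/s^2,\qquad\lambda=\sqrt{\zeta\mu}. \tag{4}
$$

At $\zeta=n/(s\log p)$ this gives $\lambda\asymp1/s$ and $b=s\log p/n$, far from the customary $\lambda\asymp\epsilon$ and $b\asymp1$.

**Validation for $k=1$.**

1. Set $\lambda=\max\{C_1,32C_0\}\,\epsilon$ and $i_1=\lfloor\log_2\min\{\zeta,s\}\rfloor$.
2. For $i=0,\dots,i_1$, let $\widehat\Pi_i$ be a global optimum with $\mu_i=2^{-i}\lambda^2$.
3. Return the $\widehat\Pi_i$ that maximizes $\langle\widehat\Sigma',\widehat\Pi_i\rangle$, where $\widehat\Sigma'$ is computed from the validation sample.

We do not claim that these global optima can be found in polynomial time when $\zeta$ is large.

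## 5 Least Favorable Examples

Apart from the known minimax bound, the lower bounds use matrices

$$
\Sigma=2\sum_{l\le k}u_lu_l^\top+I_{JJ},\qquad J\subset S^c,\quad|J|=N=\lceil n^{1+\eta/2}\rceil,
$$

where the $u_l$ have disjoint supports. Let $s_0=\lfloor s/(2k)\rfloor\ge s/(4k)$, let $1\le r\le s_0$ be an integer, and let $0<t\le\epsilon$. A vector is *$r$-flat* if it has $r$ entries equal to $r^{-1/2}$ and all others zero.

**Example I, $\Sigma_{\rm I}(t,r)$.** The vectors $u_2,\dots,u_k$ are $r$-flat. For disjoint sets $A_1,A_2$ of size $s_0$,

$$
u_1=s_0^{-1/2}(\cos\vartheta\,\mathbf 1_{A_1}+\sin\vartheta\,\mathbf 1_{A_2}),\qquad\sin\vartheta\cos\vartheta=s_0t,\quad0<\vartheta<\pi/4 .
$$

Thus $\Pi^*_{ij}=t$ on $A_2\times A_1$, and the entries of $u_1$ on $A_2$ are at most $2\sqrt s\,t$.

**Example II, $\Sigma_{\rm II}(r)$.** All of $u_1,\dots,u_k$ are $r$-flat.

Both examples lie in $\mathcal M$, and every entry of every $u_l$ is at most $r^{-1/2}$. They satisfy the limited correlation condition of [11], and PCA on the true support recovers $\Pi^*$ exactly.

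The proofs combine three constraints on an accurate estimator.

1. The noise block $J$ forces $\lambda\gtrsim\epsilon$.
2. The weak block $A_2$ survives only if $\rho(t/2)\lesssim t^2$.
3. A penalty this flat lets noise coordinates attach to an $r$-flat eigenvector with $r\asymp\epsilon^2/t^2$.

For $k\ge2$ all three act in Example I at once, so the data cannot guide a better choice of penalty.

## 6 Conclusion

We determined the optimal risk of folded concave sparse PCA at every level of concavity. The worst-case rate of [9] cannot be improved in the range they study, while a much more concave member of their family is minimax optimal. Our lower bounds concern $\widehat\Pi$ itself, and do not apply to procedures that refine it in a second stage. The logarithmic gap in Theorem 3 and the range $s\gtrsim\sqrt n$ remain open.

## References

[1] C. Carlson, A. Kolla, R. Li, N. Mani, B. Sudakov, L. Trevisan. Lower bounds for max-cut in $H$-free graphs via semidefinite programming. *SIAM J. Discrete Math.*, 2021.

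[2] Q. Berthet, P. Rigollet. Computational lower bounds for sparse PCA. arXiv:1304.0828.

[3] T. Cai, Z. Ma, Y. Wu. Sparse PCA: optimal rates and adaptive estimation. *Ann. Statist.*, 2013.

[4] X. Chen, F. Xu, Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM J. Sci. Comput.*, 2010.

[5] X. Cheng, A. Singer. The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.*, 2013.

[6] Y. Deshpande, A. Montanari. Sparse PCA via covariance thresholding. *JMLR*, 2016.

[7] C.-H. Zhang, T. Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.*, 2012.

[8] J. Fan, R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *JASA*, 2001.

[9] Q. Gu, Z. Wang, H. Liu. Sparse PCA with oracle property. *NIPS*, 2014; arXiv:2312.16793.

[10] R. Krauthgamer, B. Nadler, D. Vilenchik. Do semidefinite relaxations solve sparse PCA up to the information limit? *Ann. Statist.*, 2015.

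[11] J. Lei, V. Vu. Sparsistency and agnostic inference in sparse PCA. *Ann. Statist.*, 2015.

[12] T. Ma, A. Wigderson. Sum-of-squares lower bounds for sparse PCA. *NIPS*, 2015.

[13] A. McRae, J. Romberg, M. Davenport. Optimal convex lifted sparse phase retrieval and PCA with an atomic matrix norm regularizer. arXiv:2111.04652.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] V. Vu, J. Lei. Minimax rates of estimation for sparse PCA in high dimensions. *AISTATS*, 2012.

[16] V. Vu, J. Cho, J. Lei, K. Rohe. Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. *NIPS*, 2013.

[17] T. Wang, Q. Berthet, R. Samworth. Statistical and computational trade-offs in estimation of sparse principal components. *Ann. Statist.*, 2016.

[18] Z. Wang, H. Lu, H. Liu. Nonconvex statistical optimization: minimax-optimal sparse PCA in polynomial time. arXiv:1408.5352.

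[19] C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.*, 2010.

[20] Y. Zhang, M. Wainwright, M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. arXiv:1503.03188.

## A Proof of Theorem 1

We first record standard concentration bounds for $W=\widehat\Sigma-\Sigma$.

**Lemma 1.** *For $\Sigma\in\mathcal M$, with probability at least $1-p^{-2}$,*

$$
\max_{i,j}|W_{ij}|\le C_0\epsilon,\qquad\max_{l\le k}\|Wu_l\|_\infty\le C_0\epsilon,\qquad\|W_{HH}\|_2\le C_0\big(\sqrt{|H|}\,\epsilon+|H|\epsilon^2\big)\ \text{ for all }H.
$$

*Proof.* For a fixed symmetric $B$, Bernstein's inequality [14] gives

$$
\mathbb P\big\{|\langle W,B\rangle|>C\|B\|_F(\sqrt{x/n}+x/n)\big\}\le2e^{-x}. \tag{5}
$$

Apply it with $x=C\log p$ to the symmetrizations of $e_ie_j^\top$ and $e_ju_l^\top$. Apply it with $x=C|H|\log p$ to $vv^\top$, for $v$ in a $1/4$-net of the unit sphere of $\mathbb R^H$ of size at most $9^{|H|}$. A union bound finishes the proof. ∎

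In either example, on this event,

$$
1\le u_l^\top\widehat\Sigma u_l\le3,\qquad|\widehat\Sigma_{ij}|\le C_0\epsilon\,|u_{l,i}|\quad(i\in\operatorname{supp}u_l,\ j\notin\operatorname{supp}u_l). \tag{6}
$$

The second bound holds because $\widehat\Sigma_{ij}=u_{l,i}(Wu_l)_j$ for such pairs. Also $\|\widehat\Sigma_{SS}\|_2\le3$ and $\|\widehat\Sigma_{S^cS^c}\|_2\le Cn^{\eta/2}\log p$. Every $B\succeq0$ satisfies $B\preceq2B_{SS}+2B_{S^cS^c}$, so

$$
\langle\widehat\Sigma,B\rangle\le C\quad\text{if }B\succeq0,\ \operatorname{tr}B\le k+1,\ \operatorname{tr}B_{S^cS^c}\le n^{-3\eta/4}. \tag{7}
$$

The next lemma builds a feasible matrix out of noise. The normalized sample covariance is used for this purpose in [10]. To gain the factor $\sqrt{\log p}$ we keep only its large entries. We split off their linear Hermite component, as in [5, 6], and enforce positivity by a Gram construction like that of [1].

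**Lemma 2.** *Let $c_0=\eta/13$. In either example, with probability $1-o(1)$, some $Y\in\mathcal F^1$ supported on $J\times J$ satisfies*

$$
\langle\widehat\Sigma,Y\rangle-c_0\epsilon\|Y\|_{1,1}\ge cn^{\eta/10}.
$$

*Proof.* All indices range over $J$. The data columns $\xi_i\in\mathbb R^n$ are independent $N(0,I_n)$. Put

$$
Z_{ij}=\langle\xi_i,\xi_j\rangle/\|\xi_i\|_2,\qquad\Omega_{ij}=Z_{ij}/\|\xi_j\|_2 .
$$

The matrix $\Omega$ is positive semidefinite. Set

$$
\theta=\sqrt{(\eta/10)\log n},\quad K=\sqrt{\pi/2}\,e^{\theta^2/2}\asymp n^{\eta/20},\quad f(z)=K\operatorname{sign}(z)\mathbf 1\{|z|>\theta\},\quad h(z)=f(z)-z .
$$

For standard normal $Z$ we have $\mathbb EZf(Z)=1$ and $\mathbb E|f(Z)|\ge1/(2\theta)$. Hence $h$ is orthogonal to $1$ and $z$, with $\mathbb Eh(Z)^2\le K^2$ and $\mathbb Eh(Z)^4\le CK^4$.

Let $M_{ij}=h(Z_{ij})$ for $i\ne j$, and $M_{ii}=0$. With $\alpha=K^{-3}N^{-1/2}$, define

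$$
B=(I+\alpha M)(I+\alpha M)^\top+2\alpha\sqrt n\,\Omega\succeq0 .
$$

For $i\ne j$ we have $B_{ij}=\alpha[f(Z_{ij})+f(Z_{ji})]+E_{ij}$, where

$$
E_{ij}=\alpha\Omega_{ij}\big(2\sqrt n-\|\xi_i\|_2-\|\xi_j\|_2\big)+\alpha^2\sum_{l\ne i,j}h(Z_{il})h(Z_{jl}).
$$

Given $\xi_i$ and $\xi_j$, the pairs $(Z_{il},Z_{jl})$ are independent over $l$ and standard bivariate normal with correlation $\Omega_{ij}$. By the Hermite expansion, each summand has conditional mean at most $K^2\Omega_{ij}^2$ in absolute value. Its conditional variance is at most $CK^4$. Since $\mathbb E\Omega_{ij}^2=1/n$ and $N\le n^2$,

$$
\mathbb E|E_{ij}|\le C\alpha/\sqrt n+C\alpha^2K^2(N/n+\sqrt N)\le C\alpha/K .
$$

With probability $1-o(1)$, the following all hold.

- $\sum_{i\ne j}|E_{ij}|\le\alpha N^2K^{-1/2}$, by Markov's inequality.
- $\operatorname{tr}B=N+\alpha^2\|M\|_F^2+2\alpha\sqrt nN\le2N$, also by Markov's inequality.
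- $\sum_{i\ne j}|f(Z_{ij})|\ge N^2/(4\theta)$. Each row sum is $K$ times a binomial variable with mean at least $(N-1)/(2K\theta)\ge\sqrt n$, so Chernoff's bound applies.
- $\min_i\|\xi_i\|_2\ge\sqrt n/2$ and $\max_{i\ne j}|\widehat\Sigma_{ij}|\le C_0\epsilon$.

Put $\lambda_0=\theta/(4\sqrt n)$, so that $c_0\epsilon\le\lambda_0\le\epsilon$. Since $\widehat\Sigma_{ij}=\|\xi_i\|_2Z_{ij}/n$, we have $\widehat\Sigma_{ij}f(Z_{ij})\ge2\lambda_0|f(Z_{ij})|$. The diagonal terms $(\widehat\Sigma_{ii}-\lambda_0)B_{ii}$ are nonnegative. Therefore

$$
\langle\widehat\Sigma,B\rangle-\lambda_0\|B\|_{1,1}\ge2\alpha\lambda_0\frac{N^2}{4\theta}-C\epsilon\alpha N^2K^{-1/2}\ge\frac{\alpha N^2}{16\sqrt n}.
$$

For $Y=B/\operatorname{tr}B$ the value is at least $K^{-3}\sqrt{N/n}/32\ge cn^{\eta/10}$. ∎

Let $\mathcal E$ be the intersection of the events in Lemmas 1 and 2. It does not depend on the penalty.

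**Lemma 3.** *In either example, on $\mathcal E$, if some stationary point satisfies $\|\widehat\Pi-\Pi^*\|_F\le s\epsilon$, then $\lambda\ge c_0\epsilon$.*

*Proof.* By (1), $d=\operatorname{tr}\widehat\Pi_{S^cS^c}=o(n^{-3\eta/4})$. Put

$$
\beta=\frac1{2(k-d)},\qquad V=\beta\widehat\Pi_{SS}+\widehat\Pi_{SS^c}+\widehat\Pi_{S^cS}.
$$

The block diagonal matrix $\widehat\Pi-V+Y/2$ lies in $\mathcal F^k$. Stationarity gives

$$
\tfrac12\langle\widehat\Sigma-G,Y\rangle\le\langle\widehat\Sigma-G,V\rangle .
$$

The entries of $G-\tau\widehat\Pi$ are bounded by $\lambda$, and their products with the corresponding entries of $\widehat\Pi$ are nonnegative. Hence

$$
\langle G,Y\rangle\le\lambda\|Y\|_{1,1}+\tau d,\qquad\langle G,V\rangle\ge\tau\beta\|\widehat\Pi_{SS}\|_F^2\ge\tau/4 .
$$

Since $\widehat\Pi-V\succeq0$, (7) yields $\langle\widehat\Sigma,Y\rangle-\lambda\|Y\|_{1,1}\le2\langle\widehat\Sigma,\widehat\Pi\rangle\le C$. This contradicts Lemma 2 if $\lambda<c_0\epsilon$. ∎

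**Lemma 4.** *There is a constant $0<c_1<c_0/24$ with the following property. Under $\Sigma_{\rm I}(t,r)$ and on $\mathcal E$, let $\rho\in\mathfrak P(\zeta)$ and $\|\widehat\Pi-\Pi^*\|_F\le s_0t/4$.*

*(i) If $\widehat\Pi$ is a global optimum and $\zeta st^2\le c_1$, then*

$$
\tau\le48,\qquad c_0\epsilon\le\lambda\le24\sqrt\zeta\,t,\qquad p_\lambda(x)\le6t^2+12t|x|\ \text{ for all }x. \tag{8}
$$

*(ii) If $\widehat\Pi$ is stationary, then $\zeta t>c_1\epsilon$.*

*Proof.* In both cases Lemma 3 gives $\lambda\ge c_0\epsilon$. The matrix $\widehat\Pi_{A_2A_2}+\widehat\Pi_{A_2^cA_2^c}$ lies in $\mathcal F^k$. Comparing $\widehat\Pi$ with it gives

$$
\sum_{A_2\times A_2^c}\chi(\widehat\Pi_{ij})\le\sum_{A_2\times A_2^c}\widehat\Sigma_{ij}\widehat\Pi_{ij}, \tag{9}
$$

where $\chi=\rho$ in case (i) and $\chi(x)=x\rho'(x)$ in case (ii). In both cases $\chi$ is even and nonnegative.

On $A_2\times A_1$ we have $0\le\widehat\Sigma_{ij}\le3t$ and $\sum|\widehat\Pi_{ij}|\le\frac54s_0^2t$. At least $\frac34s_0^2$ of these entries of $\widehat\Pi$ lie in $[t/2,3t/2]$.

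On the remaining pairs in (9), $\Pi^*_{ij}=0$, so $\sum\widehat\Pi_{ij}^2\le s_0^2t^2/16$. There (6) gives $|\widehat\Sigma_{ij}|\le\omega:=2C_0\epsilon\sqrt s\,t\le\lambda/2$.

Suppose for the moment that $\omega x-\chi(x)\le x^2$ for all $x\ge0$. Then (9) implies

$$
\min_{t/2\le x\le3t/2}\chi(x)\le\tfrac43\big(\tfrac{15}4+\tfrac1{16}\big)t^2\le6t^2. \tag{10}
$$

In case (i), the supposition holds for small $c_1$, because (2) gives

$$
\omega x-\rho(x)\le\Big(\omega x-\frac{\lambda^2}{2\zeta}\Big)_+\le\frac{\zeta\omega^2x^2}{2\lambda^2}\le C\zeta st^2x^2 .
$$

Thus $\rho(t/2)\le6t^2$. The ridge term gives $\tau\le48$, and (2) gives $\lambda\le24\sqrt\zeta\,t$. Concavity gives $p_\lambda(x)\le p_\lambda(t/2)(1+2|x|/t)$, which is the last claim in (8).

In case (ii), assume $\zeta t\le c_1\epsilon$. By (2), $\chi(x)\ge\lambda x/2$ on $[0,\lambda/(2\zeta)]$, and this interval contains $3t/2$. Hence for all $x\geq 0$,

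$$
\omega x-\chi(x)\le2\zeta\omega x^2/\lambda\le C\sqrt s\,\epsilon\,x^2\le x^2 .
$$

Now (10) gives $\lambda\le24t\le24c_1\epsilon<c_0\epsilon$, a contradiction. ∎

*Proof of Theorem 1.* Use $\Sigma_{\rm I}(t,1)$ and work on $\mathcal E$. For (i), take $t=c_1\epsilon/\sqrt\zeta$, so that $\zeta st^2\le c_1$. The two bounds on $\lambda$ in (8) are then incompatible, so every global optimum has error above $s_0t/4$. For (ii), take $t=c_1\epsilon/\zeta$ and apply Lemma 4(ii). ∎

## B Proof of Theorem 2: Lower Bounds

The next two lemmas share the following setting. We consider either example, on the event of Lemma 1, and assume that $u=u_k$ is $r$-flat. The set $J$ may have any size up to $N$. The penalty $\rho\in\mathfrak P(\zeta)$ satisfies (8) and $\lambda\le1$. The matrix $\widehat\Pi$ is a global optimum with $\|\widehat\Pi-\Pi^*\|_F\le\delta\le s\epsilon$. Put

$$
\Gamma=\sum_{i\in S,\ j\notin S}\big[\widehat\Sigma_{ij}\widehat\Pi_{ij}-p_\lambda(\widehat\Pi_{ij})\big],\qquad m=\lfloor1/\lambda\rfloor,\qquad g=\widehat\Sigma u .
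$$

We will compare $\widehat\Pi$ with slightly infeasible matrices. Let $0\le x\le1/2$ and $B\succeq0$, with $\|B\|_2\le1+x$, $|\operatorname{tr}B-k|\le x$ and $\operatorname{tr}B_{S^cS^c}\le n^{-3\eta/4}$. Then

$$
F(B)\le F(\widehat\Pi)+Cx. \tag{11}
$$

Indeed, $y=k-(1-2x)\operatorname{tr}B$ lies in $[0,3kx]$, and $(1-2x)B+(y/p)I\in\mathcal F^k$. Passing from $B$ to this matrix lowers the linear term by at most $Cx$, by (7). It raises the penalty by at most $(\lambda+\tau)y$.

**Lemma 5.** *There is a constant $0<c_2\le1$ with the following property. Let $1/(2\sqrt n)\le\gamma\le\epsilon$. Suppose that $|g_j|\ge\gamma$ for at least $m$ indices $j\in J$, and that*

$$
\sqrt r\,t\le c_2\gamma,\qquad\lambda\sqrt s\,\delta\le c_2\gamma. \tag{12}
$$

*Then $\Gamma\ge c\,m\gamma^2$.*

*Proof.* Put $a=c_2\gamma$. Let $z_j=a\operatorname{sign}(g_j)$ on $m$ such indices, and $z_j=0$ elsewhere. Then $\|z\|_2^2=ma^2\le\epsilon/c_0$.

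The matrix $\Pi_0=\widehat\Pi_{SS}+\widehat\Pi_{S^cS^c}$ satisfies $F(\Pi_0)\ge F(\widehat\Pi)-2\Gamma$. With $w=\Pi_0u$ and $\kappa=u^\top\Pi_0u\le1$, define

$$
B=(I+zu^\top)\Pi_0(I+uz^\top)=\Pi_0+wz^\top+zw^\top+\kappa zz^\top .
$$

The vector $w-u$ is supported on $S$ and has norm at most $\delta$. By (6), $|(w-u)^\top\widehat\Sigma e_j|\le C\delta\epsilon\le\gamma/2$ for $j\in J$. Hence $\langle\widehat\Sigma,B-\Pi_0\rangle\ge ma\gamma$.

By subadditivity, (8) and (12), each new column of the $S\times S^c$ block has penalty

$$
\sum_ip_\lambda(aw_i)\le r\,p_\lambda(a/\sqrt r)+\lambda a\sqrt s\,\delta\le19a^2 .
$$

On $S^c\times S^c$ the sum of $p_\lambda$ grows by at most $\lambda\|z\|_1^2\le ma^2$. Also $\|B\|_F^2-\|\Pi_0\|_F^2\le5ma^2$. So

$$
F(B)\ge F(\widehat\Pi)-2\Gamma+ma\gamma-Cma^2 .
$$

We have $\operatorname{tr}B=k+\kappa ma^2$. For every vector $y$,

$$
y^\top By\le\big(\|y_S\|_2+\|z\|_2\|y_{S^c}\|_2\big)^2+\tfrac14\|y_{S^c}\|_2^2\le(1+2ma^2)\|y\|_2^2 .
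$$

Thus (11) applies with $x=2ma^2$. It gives $2\Gamma\ge ma(\gamma-Ca)$, with $C\ge 1$ independent of $c_2$. Take $c_2=1/(2C)$. ∎

The next lemma is a matrix form of the principle that concave penalties keep nonzero coordinates of an optimum away from zero [4].

**Lemma 6.** *If $r\ge r_0:=(2C_0/c_0)^2$, then $\Gamma\le C\epsilon\sqrt{\zeta/r}\;D(\widehat\Pi)/\lambda$.*

*Proof.* Fix $j\notin S$ and put $d_j=\widehat\Pi_{jj}$. Note that $\sum_i\widehat\Pi_{ij}^2\le d_j$. For $v\in\{0,2\}$, obtain $B_v$ from $\widehat\Pi$ by multiplying row $j$ and then column $j$ by $v$. Both matrices satisfy the conditions of (11) with $x=3d_j$, because

$$
\|B_v\|_2=\big\|\widehat\Pi^{1/2}\big(I+(v^2-1)e_je_j^\top\big)\widehat\Pi^{1/2}\big\|_2\le1+3d_j .
$$

Let $\psi(x)=2p_\lambda(x)-p_\lambda(2x)\ge0$. Since $B_0+B_2-2\widehat\Pi=2d_je_je_j^\top$,

$$
Cd_j\ge F(B_0)+F(B_2)-2F(\widehat\Pi)\ge2\sum_{i\ne j}\big[\psi(\widehat\Pi_{ij})-\tau\widehat\Pi_{ij}^2\big]-\rho(4d_j).
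$$

Here $\rho(4d_j)\le Cd_j$. Summing over $j$ and using (1) gives $\sum_{S\times S^c}\psi(\widehat\Pi_{ij})\le CD$.

Call $x$ *saturated* if $p_\lambda(x)<\lambda|x|/2$. For saturated $x>0$, concavity gives $p_\lambda'(x)<\lambda/2$, so $x>\lambda/(2\zeta_-)$. Then

$$
\psi(x)\ge p_\lambda(x)-xp_\lambda'(x)\ge\int_0^x(\lambda/2-\zeta_-y)_+\,dy=\frac{\lambda^2}{8\zeta_-}.
$$

Since $\zeta_-\le49\zeta$, at most $C\zeta D/\lambda^2$ entries of $\widehat\Pi_{SS^c}$ are saturated.

By (6), $|\widehat\Sigma_{ij}|\le C_0\epsilon/\sqrt r\le\lambda/2$ on $S\times S^c$. So only saturated entries can contribute positively to $\Gamma$. Cauchy–Schwarz and $\|\widehat\Pi_{SS^c}\|_F^2\le D$ give

$$
\Gamma\le\frac{C_0\epsilon}{\sqrt r}\cdot\sqrt{C\zeta D/\lambda^2}\cdot\sqrt D .\qquad∎
$$

*Proof of the lower bounds.* We treat the three terms of $\Psi$ in turn.

**The term $s\epsilon^2$.** We use Theorem 2.1 of [15] with $q=0$, whose proof uses only Gaussian spiked models. For $n$ samples from $N(0,I_{p'}+vv^\top)$, with $v$ an $s'$-sparse unit vector and $1\le s'-1\le(p'-1)/e$, it states

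$$
\inf_{\hat v}\sup_v\mathbb E\|\hat v\hat v^\top-vv^\top\|_F\ge c\min\Big\{1,\sqrt{\tfrac{s'-1}n\log\tfrac{p'-1}{s'-1}}\Big\}.
$$

Take $s'=s-k+1$, $p'=p-k+1$ and $2n$ samples. Append $k-1$ independent $N(0,2)$ coordinates to obtain a model in $\mathcal M$. Replacing the leading $p'\times p'$ block of $\widehat\Pi$ by its nearest rank-one projection at most doubles its error. So every estimator has worst-case squared Frobenius risk at least $cs\epsilon^2$, and (1) transfers this to $D$.

**The term $s^2\epsilon^2/\zeta$.** This follows from Theorem 1(i) and (1), for fixed and data-driven penalties alike.

**The cube-root term.** For a small constant $c_*$, chosen after all the others, let

$$
\delta^2=c_*\min\{s^2\epsilon^2,(s^2\epsilon^4/\zeta)^{1/3}\}.
$$

We may assume $\delta^2\ge s\epsilon^2$, since otherwise the first term suffices. Then

$$
\sqrt\zeta\,\delta^3\le c_*^{3/2}s\epsilon^2,\qquad\sqrt\zeta\,\delta^2\le c_*^{3/2}\sqrt s\,\epsilon,\qquad\sqrt\zeta\,\delta\le c_*^{3/2}. \tag{13}
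$$

Set $t=4\delta/s_0$, $\gamma=\frac12\sqrt\eta\,\epsilon$ and $r=\lfloor(c_2\gamma/t)^2\rfloor$. For small $c_*$ these parameters have the following properties.

- Since $t\le16k\sqrt{c_*}\,\epsilon$, we have $t\le\epsilon$, $r\ge r_0$ and $\sqrt r\ge cs\epsilon/\delta$.
- Since $\delta^2\ge s\epsilon^2$, we have $r\le s_0$.
- By (13), $\zeta st^2\le c_1$.
- By (13), every penalty satisfying (8) also satisfies $\lambda\le1$ and (12).

Given the coordinates in $S$, the variables $g_j$ for $j\in J$ are independent $N(0,u^\top\widehat\Sigma u/n)$. We have $\gamma\le\frac12\sqrt{\log n/n}$ and $N\ge n$. So with probability $1-o(1)$, at least $n^{3/4}\ge1/(c_0\epsilon)$ of them satisfy $|g_j|\ge\gamma$. Let $\mathcal E'$ be the intersection of this event with $\mathcal E$.

We claim that on $\mathcal E'$, if $u_k$ is $r$-flat and (8) holds, then every global optimum has $D>\delta^2/2$. Otherwise $\|\widehat\Pi-\Pi^*\|_F\le\delta$, and Lemmas 5 and 6 give

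$$
c\epsilon^2/\lambda\le\Gamma\le C\epsilon\sqrt{\zeta/r}\;\delta^2/\lambda .
$$

Hence $\sqrt\zeta\,\delta^3\ge cs\epsilon^2$, which contradicts (13) for small $c_*$.

For $k\ge2$, use $\Sigma_{\rm I}(t,r)$, in which $u_k$ is $r$-flat. On $\mathcal E'$, a global optimum with $D\le\delta^2/2$ would imply (8) by Lemma 4, contradicting the claim. So $D>\delta^2/2$ simultaneously for all $\rho\in\mathfrak P(\zeta)$. This bounds both $\mathcal R_{\rm data}$ and $\mathcal R_{\rm fix}$.

For $k=1$, fix $\rho$. If it violates (8), Lemma 4 gives $D>\delta^2/2$ on $\mathcal E$ under $\Sigma_{\rm I}(t,r)$. If it satisfies (8), the claim gives the same bound on $\mathcal E'$ under $\Sigma_{\rm II}(r)$. ∎

## C Proof of Theorem 2: Upper Bounds

Let $\Sigma\in\mathcal M$ be arbitrary, and let $\rho=p_{\lambda,\mu}$. We work on the event of Lemma 1. Its complement contributes at most $kp^{-2}$ to the risk.

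For $\Pi\in\mathcal F^k$, write $\Delta=\Pi-\Pi^*$ and $Q=I-\Pi^*$, so that $D=\operatorname{tr}(Q\Pi Q)$. Put

$$
\mathcal P=\sum_{(i,j)\notin S\times S}\rho(\Pi_{ij}),\qquad\mathcal B=\sum_{S\times S}\big[\rho(\Pi^*_{ij})-\rho(\Pi_{ij})\big]\le s^2\mu .
$$

If $F(\Pi)\ge F(\Pi^*)$, then (1) gives

$$
D+\mathcal P\le\langle W,\Delta\rangle+\mathcal B. \tag{14}
$$

As in the analysis of global solutions in regression [7], we absorb the noise into the penalty. Here a single entry is penalized too weakly for that, so we use positivity. Cauchy–Schwarz for the form $\Pi$, applied to a vector $y$ and a sign vector supported on a set $T$, gives

$$
\|(\Pi y)_T\|_1\le\big(y^\top\Pi y\cdot\|\Pi_{TT}\|_{1,1}\big)^{1/2}. \tag{15}
$$

**Lemma 7.** *There is a constant $C_1$ with the following property. Let $\lambda\ge C_1\epsilon$ and $\mu\ge\epsilon^2/s$. For each $\Pi\in\mathcal F^k$ there is a set $T\subset S^c$ such that $L=\|\Pi_{TT}\|_{1,1}$ satisfies*

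$$
L\le CsD+2\mathcal P/\lambda,\qquad\|(Q\Pi)_{ST}\|_{1,1}\le\sqrt{sDL}, \tag{16}
$$

*and*

$$
\langle W,\Delta\rangle\le\tfrac14(D+\mathcal P)+Cs\epsilon^2+2C_0\epsilon\sum_{l\le k}\|(\Pi u_l)_T\|_1. \tag{17}
$$

*Proof.* For a large constant $C_2$, let

$$
T=\Big\{j\notin S:\sum_i\rho(\Pi_{ij})\le C_2\epsilon^2\Big\},\qquad H=T^c .
$$

Then $|H|\le s+\mathcal P/(C_2\epsilon^2)$. Call an entry *large* if $|\Pi_{ij}|>\mu/\lambda$. By (3), each column indexed by $T$ has at most $q=2C_2s$ large entries. The entries outside $S\times S$ that are not large have absolute sum at most $2\mathcal P/\lambda$. We now bound each block.

*Block $H\times H$.* Writing $\Delta=Q\Pi Q+\Pi^*\Delta+Q\Delta\Pi^*$ gives

$$
\|\Delta\|_*\le D+2\sqrt k\,\|\Delta\|_F\le4\sqrt{kD}\le4k .
$$

By Lemma 1, for $C_2$ large enough, this block contributes at most

$$
\|W_{HH}\|_2\|\Delta\|_*\le D/8+C|H|\epsilon^2\le(D+\mathcal P)/8+Cs\epsilon^2 .
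$$

*Block $T\times T$.* For large entries use $|\Pi_{ij}|\le(\Pi_{ii}+\Pi_{jj})/2$. With (1), this gives $L\le qD+2\mathcal P/\lambda$. The block contributes at most $C_0\epsilon L$.

*Block $(H\setminus S)\times T$.* Let $T_i\subset T$ index the large entries of row $i$. Each $j\in T$ lies in at most $q$ of these sets. By (15) and Cauchy–Schwarz,

$$
\sum_{i\in H\setminus S}\sum_{j\in T_i}|\Pi_{ij}|\le\sum_{i\in H\setminus S}\big(\Pi_{ii}\|\Pi_{T_iT_i}\|_{1,1}\big)^{1/2}\le\sqrt{qDL}.
$$

The block contributes at most $C_0\epsilon(\sqrt{qDL}+2\mathcal P/\lambda)$.

*Block $S\times T$.* Write $\Pi=\sum_lu_l(\Pi u_l)^\top+Q\Pi$. The first part contributes

$$
\sum_l\sum_{j\in T}(Wu_l)_j(\Pi u_l)_j\le C_0\epsilon\sum_l\|(\Pi u_l)_T\|_1 .
$$

For the second part, apply (15) to $y=Qe_i$ and sum over $i\in S$. This proves the second bound in (16), so that part contributes at most $C_0\epsilon\sqrt{sDL}$.

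The off-diagonal blocks count twice. The terms involving $L$ or $\mathcal P/\lambda$ total at most $C\epsilon(sD+\mathcal P/\lambda)$. This is at most $(D+\mathcal P)/8$ for large $C_1$, since $s\epsilon=o(1)$. ∎

*Proof of the upper bound for fixed tuning.* In the first case of Section 4 we have $\lambda=C_0\epsilon$ and $\rho(x)\ge\lambda|x|-x^2/4$. As in [16], (14) gives

$$
D\le2\lambda\|\Delta_{SS}\|_{1,1}+\tfrac14\|\Delta\|_F^2\le2\lambda s\sqrt{2D}+D/2 .
$$

Thus $D\le Cs^2\epsilon^2\le C\Psi$.

In the second case, the choice (4) meets the conditions of Lemma 7. By (15) and (16), the last term of (17) is at most

$$
C\epsilon\sqrt L\le\tfrac14(D+\mathcal P)+Cs\epsilon^2+C\epsilon^2/\lambda .
$$

So (14) yields

$$
D\le C\big(s^2\mu+\epsilon^2/\lambda\big).
$$

Under (4) we have $s^2\mu=C_1^2\Psi$ and $\lambda\ge(\zeta\epsilon^2/s^2)^{1/3}$. Hence $\epsilon^2/\lambda\le(s^2\epsilon^4/\zeta)^{1/3}\le\Psi$. This proves $\mathcal R_{\rm data}\le\mathcal R_{\rm fix}\le C\Psi$. ∎

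*Proof of the upper bound for validation.* Let $k=1$, $u=u_1$ and $a_0=16C_0\epsilon\le\lambda/2$. Every candidate penalty lies in $\mathfrak P(\zeta)$ and meets the conditions of Lemma 7. Define

$$
\phi_i(a)=\sum_{j\in S}p_{\lambda,\mu_i}(a\,u_{1,j}).
$$

This function is even, and is nondecreasing and concave on $[0,\infty)$. Subadditivity and $\|u\|_1\ge1$ give $\phi_0(a_0)\ge p_{\lambda,\mu_0}(a_0)\ge a_0^2$. Let $i\le i_1$ be the largest index with $\phi_i(a_0)\ge a_0^2$. We first show that $\Pi=\widehat\Pi_i$ has $D\le C\Phi$.

Concavity gives $a_0|a|\le\phi_i(a)+a^2$ for all $a$. Put $x=\Pi u$, so that $x_j^2\le\Pi_{jj}$ and $ux^\top=\Pi-Q\Pi$. Subadditivity and (16) give

$$
a_0\|x_T\|_1\le\mathcal P+\lambda\sqrt{sDL}+D\le2(D+\mathcal P),
$$

where the last step uses $\lambda s=o(1)$. The last term of (17) equals $a_0\|x_T\|_1/8$. So (14) becomes

$$
D/2\le Cs\epsilon^2+\mathcal B. \tag{18}
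$$

If $i=i_1$, then $\mathcal B\le s^2\mu_i\le C\Phi$, as required.

If $i<i_1$, then (3) gives $\phi_i(a_0)\le2\phi_{i+1}(a_0)<2a_0^2$. Hence $\phi_i(a)\le2a_0^2+2a_0|a|$ for all $a$. Write

$$
\Delta=uz^\top+zu^\top+Q\Pi Q,\qquad z=Q\Pi u-\tfrac D2u,\qquad\|z\|_2^2\le2D .
$$

Since $Q\Pi Q\succeq0$, we have $\|(Q\Pi Q)_{SS}\|_{1,1}\le sD$. By subadditivity,

$$
\mathcal B\le2\sum_{j\in S}\phi_i(z_j)+\lambda sD\le4sa_0^2+4a_0\sqrt{2sD}+o(1)D .
$$

Now (18) gives $D\le Cs\epsilon^2\le C\Phi$.

It remains to analyze the selection step. Put $D_j=D(\widehat\Pi_j)$. Apply (5) conditionally on the first sample. With probability at least $1-p^{-2}$,

$$
|\langle\widehat\Sigma'-\Sigma,\widehat\Pi_j-\Pi^*\rangle|\le C\epsilon\sqrt{D_j}\quad\text{for all }j\le i_1 .
$$

By (1), the selected index $\hat\imath$ satisfies $D_{\hat\imath}\le2D_i+C\epsilon(\sqrt{D_i}+\sqrt{D_{\hat\imath}})$. Hence $D_{\hat\imath}\le C(D_i+\epsilon^2)\le C\Phi$. ∎

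## D Proof of Theorem 3

Appendix B and Theorem 1(i) give the lower bound $c\Phi$ for the squared Frobenius error. For the remaining term, let

$$
\delta^2=c_*\min\Big\{\frac{s^2}n,\Big(\frac{s^2}{n^2\zeta}\Big)^{1/3}\Big\},\qquad t=\frac{4\delta}{s_0},\qquad\gamma=\frac1{2\sqrt n}.
$$

We may again assume $\delta^2\ge s\epsilon^2$. We have $\sqrt\zeta\,\delta^3\le c_*^{3/2}s/n$. For small $c_*$ it follows that $\zeta st^2\le c_1$, and also $t\le c_2\gamma$.

If $\rho$ violates (8), then under $\Sigma_{\rm I}(t,1)$ Lemma 4 shows that the error exceeds $\delta$ with probability $1-o(1)$.

Suppose instead that (8) holds. Then $\lambda\le Cc_*^{3/2}/(n\delta^2)$. So $\lambda\le1$, condition (12) holds with $r=1$, and

$$
m=\lfloor1/\lambda\rfloor\ge c\,c_*^{-3/2}\,n\delta^2. \tag{19}
$$

In particular $m\to\infty$, because $n\delta^2\ge\log p$. Also $2m\le2/(c_0\epsilon)\le N$.

Use $\Sigma_{\rm II}(1)$ with $|J|=2m$. A standard normal variable exceeds $1/2$ in absolute value with probability above $0.6$. So with probability $1-o(1)$, the event of Lemma 1 holds, at least $m$ indices in $J$ satisfy $|g_j|\ge\gamma$, and $\|\widehat\Sigma_{SS^c}\|_F^2\le Cm/n$.

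On this event, suppose a global optimum has $\|\widehat\Pi-\Pi^*\|_F\le\delta$. Lemma 5 and Cauchy–Schwarz give

$$
c\,m/n\le\Gamma\le C\sqrt{m/n}\;\delta .
$$

Thus $m\le Cn\delta^2$, which contradicts (19) for small $c_*$. So the error again exceeds $\delta$ with probability $1-o(1)$. ∎
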